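# Complex-Demand Knapsack Problems and the Price of Cost Recovery in AC Power Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AC power allocation in which each agent has a private value and a private complex demand in the first quadrant, and payments must cover the cost of generation. With real demands and a convex cost, this requirement causes no loss of efficiency. With complex demands it does, even if the cost is proportional to apparent power.

We determine the loss exactly. For every nondecreasing convex cost function, with or without capacity limits, we give a formula for the best approximation of social cost by a deterministic, truthful, individually rational mechanism that never runs a deficit. The ratio is at most $3/2$, and it equals $(1+\sqrt2)/2$ for cost proportional to apparent power. For every fixed $\epsilon>0$, a mechanism using polynomially many operations and cost evaluations comes within a factor $1+\epsilon$ of it.

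Two further results assume public demands, cost equal to apparent power, and no capacity limit. For demands of any dimension at least two and power factor at least $\gamma$, the best ratio is $(1+1/\gamma)/2$. For first-quadrant demands of magnitude at most one, constant additive welfare loss is achievable, whereas unweighted VCG-based mechanisms lose $\Omega(\log n)$ with $n$ agents.

## 1 Introduction

A device in an alternating current (AC) system draws active and reactive power, so its demand is a complex number $d=d^{\rm R}+\mathbf i d^{\rm I}$. The load on the supplier is the *apparent power*, the magnitude of the total demand. Yu and Chau [20] modeled a limit on this magnitude by the *complex-demand knapsack problem* (C-KP). Their generalized problem (GC-KP) also limits the real and imaginary parts. They closed by proposing a requirement called *cancellability*: the agents' payments must cover the cost of generating their power.

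We ask how much efficiency this requirement costs merely because demands are complex.

For real demands and a convex cost, the answer is none. The VCG mechanism is efficient and charges each selected agent at least his marginal cost, and these marginal costs sum to at least the total cost. Now take the *flat tariff* $c(z)=|z|$ and two agents with large values and demands $1$ and $\mathbf i$. VCG charges each of them $\sqrt2-1$, collecting about $0.83$ against a cost of $1.41$. Different phases create a joint saving, and VCG pays out that saving twice.

Formally, agent $k\in K$ has a demand $d_k$ in the first quadrant and a value $v_k$. Serving a set $S$ costs $c(\sum_{k\in S}d_k)$, where $c$ is convex and is infinite beyond the generator's capacity. The *social cost* of $S$ is this generation cost plus the values of the rejected agents. We seek the best approximation of social cost by a deterministic, truthful, individually rational and cancellable mechanism. It turns out that, for every convex cost, the worst case needs only two agents, one purely active and one purely reactive.

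**Related Work.** Yu and Chau gave a truthful $(1/2-\epsilon)$-approximation for the total value in C-KP and ruled out an FPTAS. Woeginger [19] had obtained the latter result under a different problem name. Chau, Elbassioni and Khonji [4] gave a PTAS, which is truthful for sectors narrower than a quadrant. Klimm et al. [12] treated convex quadratic constraints of higher rank. These mechanisms do not account for a generation cost.

In the cost-sharing literature [16], cancellability is called cost recovery. In general it precludes any multiplicative approximation of welfare [9], which led Roughgarden and Sundararajan [17] to the social cost objective. For general costs the known guarantees are logarithmic in the number $n$ of agents [10], and this is unavoidable [6]. Constant ratios are known under conditions on the average cost per agent [2]. For a single homogeneous good, efficiency without deficit is characterized in [18, Corollary S.2].

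The closest work is by Dobzinski and Ovadia [8]. They run VCG with the cost replaced by a function whose marginal contributions sum to at least the cost, and they choose the Hart–Mas-Colell potential [11] for this function. We use their framework in Sections 3 and 6. For the flat tariff their guarantee is $H_n=1+\frac12+\dots+\frac1n$, and posting the price $|d_k|$ gives $\sqrt2$. We know of no earlier tight bound for this tariff, and of no earlier bound independent of $n$ for general convex costs in the plane.

Our rounding uses two known ideas. Briest, Krysta and Vöcking [3] search over scales that do not depend on the reports; see [5] for a one-dimensional covering version. Dobzinski and Nisan [7] discard an agent to make room for rounding the others; see also [13]. Section 7 discards marginal agents in the spirit of McAfee's trade reduction [15].

**Our Results.** All mechanisms below are deterministic, truthful, individually rational and cancellable. For a nondecreasing convex cost $c$ with $c(0)=0$, define

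$$
\rho(c)=\max\Big\{1,\ \sup_{z:\ 0<c(z)<\infty}\frac{c(z)+c(z^{\rm R})+c(\mathbf i z^{\rm I})}{2c(z)}\Big\}.
$$

In Section 3 we give a $\rho(c)$-approximation for any number of agents. In Section 4 we obtain ratio $(1+\epsilon)\rho(c)$ with $n^{O(1/\epsilon)}$ operations, without relaxing truthfulness, cost recovery or capacity. Both results allow private demands. In Section 5 we show that no mechanism beats $\rho(c)$, even with two agents, public demands and unlimited computation.

Sections 6 and 7 concern the flat tariff with public demands and no capacity limit. Section 6 admits harmonics, so that demands are vectors of arbitrary dimension, and finds the exact ratio as a function of the power factor. Section 7 returns to the first quadrant and bounds the additive welfare loss by $4\sqrt2\max_k|d_k|$. It also shows that no mechanism in the framework of [8] has such a bound independent of $n$.

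## 2 Preliminaries

### 2.1 The Allocation Problem

Let $\mathbb C_+$ be the closed first quadrant, ordered coordinatewise. Agent $k\in K=\{1,\dots,n\}$ has a demand $d_k\in\mathbb C_+\setminus\{0\}$ and a value $v_k\ge0$. We write $d(S)$ and $v(S)$ for sums over $S$, and $S-k$ for $S\setminus\{k\}$.

A *cost function* is a nondecreasing convex function $c:\mathbb C_+\to[0,\infty]$ with $c(0)=0$. The constraint of C-KP is expressed by setting $c(z)=\infty$ for $|z|>C$. For GC-KP we also set $c(z)=\infty$ when $z^{\rm R}>C^{\rm R}$ or $z^{\rm I}>C^{\rm I}$. All capacities are positive.

### 2.2 Approximation

The *social cost* of $S$ is $c(d(S))+v(K\setminus S)$, and OPT is its minimum. An *$r$-approximation* always selects a set of social cost at most $r\cdot{\rm OPT}$.

The *welfare* of $S$ is $v(S)-c(d(S))$. Welfare and social cost sum to $v(K)$. They therefore have the same optimal sets and the same *additive loss* relative to the optimum.

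Running times count evaluations of $c$ and elementary operations: arithmetic, comparison, and rounding to an integer or a power of two.

### 2.3 Incentive Compatibility

As in [20], a selected agent receives exactly his reported demand. He obtains his value if this is at least his true demand, and his utility is the value obtained minus his payment $p_k$. A mechanism is

- *truthful* if reporting truthfully always maximizes utility;
- *individually rational* if a truthful agent never has negative utility;
- *cancellable* if $\sum_kp_k\ge c(d(S))$ on every input, where $S$ is the selected set.

We call a deterministic mechanism with these three properties *valid*. A valid mechanism respects the capacities, because its payments are finite.

An algorithm is *monotone* if a selected agent stays selected after lowering his demand or raising his value. His *critical value* is the infimum of the bids $b\ge0$ at which he is selected, with his demand and the other reports fixed.

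**Theorem 2.1** ([3, 14]). *A monotone algorithm is truthful and individually rational if selected agents pay their critical values and the others pay nothing. With public demands, monotonicity in the values suffices.*

All our mechanisms use these payments. Ties between sets go to the smaller $\sum_{k\in S}2^k$.

A mechanism is *VCG-based* if it selects a set minimizing $\Theta(S)+v(K\setminus S)$ and charges critical values. Here $\Theta:2^K\to\mathbb R\cup\{\infty\}$ does not depend on the values, and $\Theta(\emptyset)$ is finite. Such a rule is monotone in the values. As observed in [8], if $S$ is selected, then

$$
p_k\ \ge\ \Theta(S)-\Theta(S-k)\qquad(k\in S).\tag{1}
$$

Indeed, $S$ remains the best set containing $k$ whatever $k$ bids, and $S-k$ beats it at any bid below the right-hand side.

## 3 Cancellable Mechanism for Convex Costs

### 3.1 Basic Idea

By (1), it suffices to find a function slightly above $c$ whose marginal contributions cover $c$. We average the cost of a load with the cost of supplying its active and reactive parts separately:

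$$
\Psi(z)=\max\Big\{c(z),\ \frac{c(z)+c(z^{\rm R})+c(\mathbf i z^{\rm I})}{2}\Big\}.
$$

The function $\Psi$ is convex and nondecreasing. It agrees with $c$ on both axes and satisfies

$$
c\le\Psi\le\rho(c)\,c.\tag{2}
$$

For the flat tariff, $\Psi(z)$ is the mean of $|z|$ and $z^{\rm R}+z^{\rm I}$. These two functions define the quarter disk and the inscribed triangle used by Yu and Chau.

### 3.2 Mechanism

> **Algorithm 1**
> 1. Select a set $S$ minimizing $\Psi(d(S))+v(K\setminus S)$.
> 2. Charge the members of $S$ their critical values.

### 3.3 Analysis

**Theorem 3.1.** *For every cost function $c$, Algorithm 1 is a valid $\rho(c)$-approximation.*

*Proof.* Suppose agent $k$ lowers his demand or raises his value. Sets containing $k$ become no worse, and other sets become no better. So the algorithm is monotone.

Let $S^*$ have optimal social cost. By (2),

$$
c(d(S))+v(K\setminus S)\le\Psi(d(S^*))+v(K\setminus S^*)\le\rho(c)\,{\rm OPT}.
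$$

In particular $c(d(S))$ is finite. Cancellability now follows from (1) and the next lemma. ∎

**Lemma 3.2.** *If $z_1,\dots,z_t\in\mathbb C_+$ have sum $s$ and $c(s)<\infty$, then*

$$
\sum_{k=1}^t\big(\Psi(s)-\Psi(s-z_k)\big)\ge c(s).
$$

*Proof.* The case $t=0$ is trivial. Otherwise write $z_k=x_ks^{\rm R}+\mathbf i y_ks^{\rm I}$ with $x_k,y_k\ge0$ and $\sum x_k=\sum y_k=1$. If a coordinate of $s$ is zero, take its weights to be $1/t$. Split $c(s)=A+B$, where

$$
A=\frac{c(s)+c(s^{\rm R})-c(\mathbf i s^{\rm I})}2,\qquad B=\frac{c(s)-c(s^{\rm R})+c(\mathbf i s^{\rm I})}2 .
$$

The function $g(x,y)=\Psi(s-xs^{\rm R}-\mathbf i ys^{\rm I})+xA+yB$ is convex on $[0,1]^2$. Its values at the corners are

$$
g(0,0)=\Psi(s),\qquad g(1,1)=c(s),\qquad g(1,0)=g(0,1)=\frac{c(s)+c(s^{\rm R})+c(\mathbf i s^{\rm I})}2 .
$$

All four are at most $\Psi(s)$, so $g\le\Psi(s)$ on the whole square. Hence $\Psi(s)-\Psi(s-z_k)\ge x_kA+y_kB$. Summing over $k$ proves the lemma. ∎

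## 4 Monotone Polynomial-Time Algorithm

Algorithm 1 solves an NP-hard problem. Replacing its exact minimization by an approximate one can destroy both monotonicity and the payment bound (1). We give an approximation that keeps monotonicity and a rounded version of (1).

### 4.1 Basic Idea

A cutoff $\tau$ divides the agents into cheap and expensive ones. We round up the demands of the selected cheap agents and handle them by dynamic programming. We enumerate the rejected expensive agents, so there must be few of them.

Bounding their number directly would break the argument for (1), because $S-k$ might exceed the bound when $S$ meets it. We instead bound the *objective* by a constant multiple of $\tau$. This still limits the number of expensive rejections, and any set that improves on an allowed set is itself allowed.

### 4.2 Approximation Algorithm

Fix $0<\epsilon\le1$ and put $\eta=\epsilon/4$. For $\tau\in(0,\infty]$, agent $k$ is *cheap* if $v_k<\tau$ and *expensive* otherwise.

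Given $S$ and $j\in\{{\rm R},{\rm I}\}$, let $\mu^j$ be the largest $d_k^j$ among the cheap members of $S$, or $0$ if there are none. If $\mu^j>0$, let $\delta^j$ be the largest number $2^m$, $m\in\mathbb Z$, that is at most $\mu^j/n$. Round coordinate $j$ of every cheap member up to a multiple of $\delta^j$. Leave everything else unchanged.

Call the resulting demands $\hat d_k(S,\tau)$ and their sum $\hat d(S,\tau)$. Define

$$
F_\tau(S)=\Psi(\hat d(S,\tau))+v(K\setminus S).
$$

The cutoff $\tau$ is *admissible* for $S$ if $\eta F_\tau(S)\le\tau$. The *score* $F(S)$ is the least $F_\tau(S)$ over admissible cutoffs. It exists because $\infty$ is always admissible and $F_\tau(S)$ takes finitely many values. The following algorithm selects a set of least score.

> **Algorithm 2**
> 1. Enumerate all choices of
>    - a cutoff $\tau\in\{v_k:v_k>0\}\cup\{\infty\}$;
>    - at most $1/\eta$ expensive agents to reject, the other expensive agents being selected;
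>    - selected cheap agents $k^{\rm R},k^{\rm I}$ that are to attain $\mu^{\rm R},\mu^{\rm I}$, or no selected cheap agent at all.
> 2. For each choice, run a dynamic program over the cheap agents with $d_k\le\mu^{\rm R}+\mathbf i\mu^{\rm I}$. For each rounded total, find the most valuable set consistent with the choice.
> 3. Among the resulting pairs $(S,\tau)$ with $\tau$ admissible for $S$, select the set with least $F_\tau(S)$.
> 4. Charge its members their critical values.

### 4.3 Analysis

**Theorem 4.1.** *For every cost function $c$ and $0<\epsilon\le1$, Algorithm 2 is a valid $(1+\epsilon)\rho(c)$-approximation. The allocation and the exact payments take $n^{4/\epsilon+O(1)}$ operations and evaluations of $c$.*

**Corollary 4.2.** *C-KP and GC-KP have a truthful PTAS for minimizing the rejected value.*

For the corollary, take $c=0$ on the feasible region, so that $\rho(c)=1$. This case also shows that the running time cannot be made polynomial in $1/\epsilon$ unless P = NP, since C-KP with unit values is NP-hard [20]. For rational input and cost $\alpha|z|+\beta|z|^2$ on either region, every comparison involves a bounded number of square roots. The algorithm then also runs in polynomial time in the bit model.

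*Proof of Theorem 4.1.* We repeatedly use one property of the rounding.

**(R)** *Fix $\tau$. If a member of $S$ leaves, lowers his demand or raises his value, then no remaining member's rounded demand increases.*

This holds because $\mu^j$ cannot increase, so the new grid refines the old one. An agent who becomes expensive is no longer rounded at all.

**The output has least score.** Let $S$ be the set of least score, after breaking ties, and let $\tau$ attain that score. Raising $\tau$ to the next cutoff listed in Step 1 preserves the cheap agents and admissibility, so assume it is listed.

Each rejected expensive agent contributes at least $\tau$ to $F_\tau(S)\le\tau/\eta$, and nobody is expensive if $\tau=\infty$. Thus $S$ is consistent with some choice in Step 1. A set that beat $S$ in its table entry would have the same rounded total and at least the same value. It would then have $\tau$ admissible and would beat $S$ in score or in the tie-break. So $(S,\tau)$ reaches Step 3. It wins there, since every pair $(T,\tau')$ in that step has $F_{\tau'}(T)\ge F(T)$.

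Since $\mu^j<2n\delta^j$, each cheap agent uses at most $2n$ grid units per coordinate. There are therefore $O(n^4)$ rounded totals, which gives the time bound for the allocation.

**Monotonicity.** Let $k$ lower his demand or raise his value. If $k\in T$, then by (R) no $F_\tau(T)$ increases. Admissible cutoffs stay admissible, so $F(T)$ does not increase. If $k\notin T$, then no $F_\tau(T)$ decreases. No new cutoff becomes admissible, so $F(T)$ does not decrease. A selected set containing $k$ therefore still beats every set without him.

**Cancellability.** Let $S$ be the output and let $\tau$ attain its score. Abbreviate $\hat d_k=\hat d_k(S,\tau)$ and $\hat d=\hat d(S,\tau)$. Since $F(S)\le F(\emptyset)=v(K)$, the number $\Psi(\hat d)$ is finite. For $k\in S$ put $m_k=\Psi(\hat d)-\Psi(\hat d-\hat d_k)$.

Suppose $k$ bids $b\le v_k$ with $b<m_k$, and let primes refer to this new input. By (R),

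$$
F'_\tau(S-k)\le\Psi(\hat d-\hat d_k)+v(K\setminus S)+b<F_\tau(S)=F(S).
$$

So $\tau$ is admissible for $S-k$, and $F'(S-k)<F(S)$. Every set $T$ containing $k$ has $F'(T)\ge F(T)\ge F(S)$. Hence $k$ is rejected at bid $b$.

He is selected at bid $v_k$, so $m_k\le v_k$, and his critical value is at least $m_k$. Lemma 3.2, applied to the rounded demands, gives

$$
\sum_{k\in S}p_k\ge\sum_{k\in S}m_k\ge c(\hat d)\ge c(d(S)).
$$

**Approximation ratio.** Let $S^*$ be optimal and put $G=\Psi(d(S^*))+v(K\setminus S^*)$, so that $G\le\rho(c){\rm OPT}$. Take any finite $\tau>\eta G/(1-2\eta)$.

If $S^*$ has cheap members, remove one with the largest real part and one with the largest imaginary part; these may coincide. Call the remaining set $T$. Rounding $T$ adds at most $n\delta^j\le\mu^j$ to coordinate $j$, which is at most the amount removed from that coordinate. Therefore $\hat d(T,\tau)\le d(S^*)$, and

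$$
F_\tau(T)\le G+2\tau\le\tau/\eta .
$$

Thus $\tau$ is admissible for $T$. Letting $\tau$ decrease to $\eta G/(1-2\eta)$ shows that the least score is at most $G/(1-2\eta)\le(1+\epsilon)G$. The social cost of a set is at most its score, which proves the ratio.

**Computing the payments.** Fix $k$ and let his bid $b$ vary. Define

- $f_1(\tau)$ as the least $F_\tau$ over sets containing $k$, treating $k$ as expensive;
- $f_2(\tau)$ as the same minimum, treating $k$ as cheap;
- $f_3(\tau)$ as the least $F_\tau-b$ over sets without $k$.

None of these depends on $b$. The other agents' values cut $(0,\infty]$ into at most $n$ intervals $(w,w']$, and each $f_i$ is constant on each interval. There it can be admissible only if $f_i\le w'/\eta$. In that case its minimizer rejects at most $1/\eta$ other expensive agents, so the enumeration above computes it.

The best scores with and without $k$ are

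$$
\begin{aligned}
F^+(b)&=\min\big(\{f_1(\tau):\eta f_1(\tau)\le\tau\le b\}\cup\{f_2(\tau):\eta f_2(\tau)\le\tau,\ b<\tau\}\big),\\
F^-(b)&=\min\{f_3(\tau)+b:\eta(f_3(\tau)+b)\le\tau\}.
\end{aligned}
$$

Each is a minimum of $O(n)$ explicit linear pieces. The function $F^+$ is nonincreasing and $F^-$ is strictly increasing. So the critical value is $\inf\{b\ge0:F^+(b)<F^-(b)\}$, which can be read off from these pieces. ∎

## 5 Inapproximability

The lower bound needs no complexity assumption, and it allows payments to be negative.

**Theorem 5.1.** *For every cost function $c$, no valid mechanism has approximation ratio below $\rho(c)$, even for two agents with public demands.*

**Corollary 5.2.** *The best ratio of a valid mechanism is exactly $\rho(c)$. In particular:*

1. *It is at most $3/2$, with equality for $c(z)=\max\{z^{\rm R},z^{\rm I}\}$.*
2. *It is $1$ if and only if $c(z^{\rm R})+c(\mathbf i z^{\rm I})\le c(z)$ for all $z$.*
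3. *It is $(1+\sqrt2)/2$ for $c(z)=\alpha|z|+\beta|z|^2$ with $\alpha>0$ and $\beta\ge0$, with or without the constraints of C-KP or GC-KP.*

The first two items follow from the formula for $\rho(c)$, since $c$ is nondecreasing. In the third, the quotient defining $\rho(c)$ equals

$$
1+\frac{\alpha(z^{\rm R}+z^{\rm I}-|z|)}{2(\alpha|z|+\beta|z|^2)} .
$$

Its supremum is $1+(\sqrt2-1)/2$, approached as $z\to0$ along the diagonal.

*Proof of Theorem 5.1.* Suppose a valid mechanism has ratio $r\ge1$. Take $z$ with $0<c(z)<\infty$. Points on the axes have quotient $1$, so assume $z^{\rm R},z^{\rm I}>0$.

Give two agents the demands $d_1=z^{\rm R}$ and $d_2=\mathbf i z^{\rm I}$, and fix $M>r\,c(z)$. We have ${\rm OPT}\le c(z)$ whatever the values are, so an agent of value $M$ is always selected. At values $(M,M)$ both are selected, and their payments satisfy $p_1+p_2\ge c(z)$.

We claim that

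$$
r\,c(z)\ge c(d_2)+p_1.\tag{3}
$$

If $p_1\le0$, this follows from $c(d_2)\le c(z)$. Otherwise consider the values $(b,M)$ with $0\le b<p_1$. If agent 1 were selected, truthfulness would force him to pay $p_1$ again, violating individual rationality. So only agent 2 is selected, at social cost $c(d_2)+b$. Letting $b$ increase to $p_1$ proves (3).

Symmetrically, $r\,c(z)\ge c(d_1)+p_2$. Adding the two inequalities gives

$$
2r\,c(z)\ge c(z^{\rm R})+c(\mathbf i z^{\rm I})+c(z).\qquad∎
$$

## 6 Cancellable Mechanism for Demands with Harmonics

### 6.1 Basic Idea

If currents are not sinusoidal, a demand becomes a vector of Fourier coefficients, and apparent power is the Euclidean norm of the total. Let the unit vector $e$ describe the voltage waveform. The *power factor* of a demand $d$ is $\langle d,e\rangle/|d|$. The first quadrant is the set of planar demands of power factor at least $1/\sqrt2$, with $e$ on the diagonal.

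The four-corner argument of Lemma 3.2 is no longer available. For the flat tariff, Hlawka's inequality takes its place.

### 6.2 Mechanism

We use the VCG-based mechanism with

$$
\Theta(S)=\tfrac12\Big(|d(S)|+\sum_{k\in S}|d_k|\Big).
$$

We make no claim about its running time.

**Theorem 6.1.** *Let $m\ge2$ and $0<\gamma\le1$. For public demands in $\mathbb R^m$ of power factor at least $\gamma$, cost $|d(S)|$ and no capacity limit, the best ratio of a valid mechanism is exactly $(1+1/\gamma)/2$.*

*Proof.* We have $\gamma\sum_{k\in S}|d_k|\le\langle d(S),e\rangle\le|d(S)|$. Hence

$$
|d(S)|\le\Theta(S)\le\tfrac12(1+1/\gamma)\,|d(S)|,
$$

which gives the ratio as in Theorem 3.1. By (1), cancellability follows from

$$
\sum_{k\in S}\big(|s|+|d_k|-|s-d_k|\big)\ge2|s|,\qquad s=d(S).\tag{4}
$$

This is the many-vector form of Hlawka's inequality [1], and we include a proof. For real numbers with $s\ge0$, the $k$th term equals $2\min\{s,\max\{d_k,0\}\}$. The positive parts of the $d_k$ sum to at least $s$, so (4) holds. The case $s<0$ is symmetric. For vectors, project onto a uniformly random direction and take expectations, which multiplies every norm by the same positive constant.

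For the lower bound, take a unit vector $e'\perp e$ and the two demands $\gamma e\pm\sqrt{1-\gamma^2}\,e'$. Each costs $1$ alone, and together they cost $2\gamma$. A mechanism of ratio $r$ must select every agent of value $M>2\gamma r$. At values $(M,M)$, some agent pays at least $\gamma$.

Lower his value to $b<\gamma$. As in Section 5, he is rejected and the other agent is selected. Thus $1+b\le2\gamma r$, and letting $b$ increase to $\gamma$ finishes the proof. ∎

## 7 Constant Additive Loss

We return to the first quadrant. Throughout this section, demands are public and $c(z)=|z|$ with no capacity limit. Let $\Delta=\max_k|d_k|$.

### 7.1 Basic Idea

A ratio of $1.207$ allows a loss that grows with the size of the system. To avoid this, we allocate fractionally and then drop the at most two agents who are only partly served. The other agents pay at least the linear prices given by a gradient at the fractional total.

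Dropping agents rotates the total slightly, so the gradient of $|z|$ would leave a deficit. We use a function whose gradient is just large enough to absorb the rotation. With $D=2\Delta$, define

$$
\Gamma_1(z)=z^{\rm R}+z^{\rm I},\qquad \Gamma_2(z)=\sqrt{|z|^2-D^2}+\sqrt2D,\qquad\Gamma=\min\{\Gamma_1,\Gamma_2\},
$$

where $\Gamma_2(z)=\infty$ for $|z|<D$. Since $\Gamma_1\le\Gamma_2$ at $|z|=D$, the function $\Gamma$ is continuous. On $\mathbb C_+$ it satisfies

$$
|z|\le\Gamma(z)\le|z|+\sqrt2D.\tag{5}
$$

### 7.2 Mechanism

> **Algorithm 3**
> 1. Find the lexicographically largest $x\in[0,1]^n$ minimizing $\Gamma(\sum_kx_kd_k)-\sum_kx_kv_k$.
> 2. Select $S=\{k:x_k=1\}$ and charge critical values.

### 7.3 Analysis

**Theorem 7.1.** *For public first-quadrant demands and the flat tariff without capacity limit, Algorithm 3 is valid and has additive loss at most $4\sqrt2\Delta$. For rational input the allocation takes polynomial time. So do the payments, if bids are restricted to integers.*

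**Theorem 7.2.** *In the same setting, let $n$ be even, with $n/2$ demands equal to $1$ and $n/2$ equal to $\mathbf i$. Every cancellable VCG-based mechanism has additive loss at least $H_n/14$ for some values.*

*Proof of Theorem 7.1.* At most two coordinates of $x$ are fractional. Otherwise three fractional agents would have linearly dependent demands, and we could move $x$ in two opposite directions without changing $s=\sum_kx_kd_k$. Both moves would remain optimal, and one would be lexicographically larger. Writing $u=d(S)$, we get $u\le s$ and $|s-u|\le D$.

**Prices.** If $\Gamma_1(s)\le\Gamma_2(s)$, let $\pi=1+\mathbf i$, the gradient of $\Gamma_1$. Otherwise let $\pi=s/\sqrt{|s|^2-D^2}$, the gradient of $\Gamma_2$ at $s$. In the second case $\sqrt{|s|^2-D^2}<\sqrt2(|s|-D)$, so $|s|>3D$ and $|\pi|<3/\sqrt8$. In both cases $|\pi|\le\sqrt2$.

The chosen $\Gamma_i$ is at least $\Gamma$ and equals it at $s$. So $x$ also minimizes the objective with $\Gamma_i$ in place of $\Gamma$. The first-order conditions give

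$$
x_k>0\ \Rightarrow\ v_k\ge\langle\pi,d_k\rangle,\qquad x_k<1\ \Rightarrow\ v_k\le\langle\pi,d_k\rangle.\tag{6}
$$

**Validity.** Suppose $x_k=1$ and $v_k$ increases. The new minimizers are exactly the old minimizers whose $k$th coordinate is $1$, so $x$ is chosen again. This proves monotonicity. It also shows that all winning bids of $k$ produce the same $x$ and $\pi$.

By (6), the critical value of $k\in S$ is therefore at least $\langle\pi,d_k\rangle$, and the revenue is at least $\langle\pi,u\rangle$. This is at least $|u|$ if $\pi=1+\mathbf i$. In the other case, $|s-u|\le D$ gives

$$
2\langle s,u\rangle\ge|u|^2+|s|^2-D^2\ge2|u|\sqrt{|s|^2-D^2},
$$

so again $\langle\pi,u\rangle\ge|u|$.

**Loss.** By (6), $\sum_kx_kv_k=v(S)+\langle\pi,s-u\rangle\le v(S)+\sqrt2D$. Also $\Gamma(s)\ge|s|\ge|u|$. For every set $T$, (5) and the optimality of $x$ give

$$
v(T)-|d(T)|\ \le\ \sum_kx_kv_k-\Gamma(s)+\sqrt2D\ \le\ v(S)-|u|+2\sqrt2D .
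$$

**Computation.** For infinitesimal $\xi>0$, the vector $x$ is the unique optimum of the linear program

$$
\max\Big\{\sum_k(v_k+\xi^k)y_k:\ \sum_ky_kd_k=s,\ y\in[0,1]^n\Big\}.
$$

An optimal basis has at most two agents. Every other agent has a nonzero reduced cost, whose sign fixes his coordinate at $0$ or $1$. This sign depends on the basis but not on $s$.

Trying all bases thus lists $O(n^2)$ faces of the cube, each of dimension at most two, one of which contains $x$. Step 1 restricted to such a face is an algebraic problem of constant size and degree. With integer bids, binary search finds each agent's least winning bid, as in [20]. ∎

*Proof of Theorem 7.2.* If $\Theta(K)=\infty$, large values make the loss unbounded. Otherwise $\bar\Theta(T)=\min_{U\supseteq T}\Theta(U)$ is finite for every $T$.

Give the members of $T$ a very large value and everyone else value $0$. The selected set contains $T$, and agents outside $T$ pay nothing. A member $k$ of $T$ wins with any bid above $\bar\Theta(T)-\bar\Theta(T-k)$. Cancellability therefore implies

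$$
\sum_{k\in T}\big(\bar\Theta(T)-\bar\Theta(T-k)\big)\ge|d(T)|\qquad\text{for every }T.
$$

Fix $T$ of size $t\ge1$, and let $T_j$ be a uniformly random $j$-subset of $T$. Apply the last inequality to $T_j$, take expectations, divide by $j$, and sum over $j$. This gives the potential bound of [8]:

$$
\bar\Theta(T)-\bar\Theta(\emptyset)\ge\sum_{j=1}^t\frac{\mathbb E|d(T_j)|}{j}.\tag{7}
$$

Let $Y_j$ be the number of real demands in $T_j$ minus the number of imaginary ones. Since $|Y_j|\le j$,

$$
|d(T_j)|=\sqrt{\frac{j^2+Y_j^2}{2}}\ \ge\ \frac j{\sqrt2}+\frac{Y_j^2}{(2+\sqrt2)j}.
$$

The variable $Y_j$ is a sum of $j$ signs sampled without replacement. Two distinct samples have expected product $(Y_t^2-t)/(t(t-1))\ge-1/(t-1)$. Hence $\mathbb EY_j^2\ge j/2$ for $j\le\lceil t/2\rceil$, and this also holds for $t=1$. Using $H_t\le2H_{\lceil t/2\rceil}$ in (7), we obtain

$$
\Theta(T)-\bar\Theta(\emptyset)\ \ge\ \frac t{\sqrt2}+\frac{H_{\lceil t/2\rceil}}{2(2+\sqrt2)}\ >\ \frac t{\sqrt2}+\frac{H_t}{14}.
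$$

In particular, $\bar\Theta(\emptyset)=\Theta(\emptyset)$.

Now give every agent the value $1/\sqrt2+H_n/(14n)$. Since $H_t/t$ is decreasing, every nonempty $T$ has $v(T)<\Theta(T)-\Theta(\emptyset)$. The mechanism selects nobody, while selecting everyone has welfare $H_n/14$. ∎

## 8 Conclusions and Future Work

For deterministic mechanisms and convex generation costs, the price of cancellability in the first quadrant is exactly $\rho(c)$. It is determined by how much is saved by generating active and reactive power together, and it can be approached in polynomial time under hard capacity limits.

Three questions remain. Our lower bounds do not cover randomized mechanisms, whose best ratio we do not know. Theorem 7.1 assumes public demands, and we do not know whether additive loss $O(\Delta)$ is possible with private ones. Finally, our mechanisms may collect more than the cost, and the price of exact budget balance is open.

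## References

[1] D. D. Adamović. Généralisation d'une identité de Hlawka et de l'inégalité correspondante. *Matematički Vesnik*, 1964.

[2] G. Birmpas, E. Markakis, and G. Schäfer. Cost sharing over combinatorial domains: Complement-free cost functions and beyond. In *ESA*, 2019.

[3] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. In *STOC*, 2005.

[4] C.-K. Chau, K. Elbassioni, and M. Khonji. Truthful mechanisms for combinatorial allocation of electric power in alternating current electric systems for smart grid. *ACM Transactions on Economics and Computation*, 5(1), 2016.

[5] J. Chen, D. Ye, S. Ji, Q. He, Y. Xiang, and Z. Liu. A truthful FPTAS mechanism for emergency demand response in colocation data centers. arXiv:1901.02978, 2019.

[6] S. Dobzinski, A. Mehta, T. Roughgarden, and M. Sundararajan. Is Shapley cost sharing optimal? In *SAGT*, 2008.

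[7] S. Dobzinski and N. Nisan. Mechanisms for multi-unit auctions. *Journal of Artificial Intelligence Research*, 37, 2010.

[8] S. Dobzinski and S. Ovadia. Combinatorial cost sharing. In *EC*, 2017. arXiv:1704.08480.

[9] J. Feigenbaum, A. Krishnamurthy, R. Sami, and S. Shenker. Hardness results for multicast cost sharing. *Theoretical Computer Science*, 304, 2003.

[10] K. Georgiou and C. Swamy. Black-box reductions for cost-sharing mechanism design. In *SODA*, 2012.

[11] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3), 1989.

[12] M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella. Packing under convex quadratic constraints. *Mathematical Programming*, 192, 2022.

[13] P. Krysta, O. Telelis, and C. Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *Journal of Artificial Intelligence Research*, 53, 2015.

[14] D. Lehmann, L. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5), 2002.

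[15] R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory*, 56(2), 1992.

[16] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 18, 2001.

[17] T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *Journal of the ACM*, 56(4), 2009.

[18] Self-financing efficient trade in networks. arXiv:2612.36011, 2026.

[19] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1), 2000.

[20] L. Yu and C.-K. Chau. Complex-demand knapsack problems and incentives in AC power systems. In *AAMAS*, 2013. arXiv:1205.2285.
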